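# Optimal piecewise rational tables of compactly supported orthonormal wavelets, with an application to Hammerstein system identification

Claude

*Autonomous unpublished manuscript*

Abstract— **The smallest $L^q$ error with which a real, continuous, compactly supported orthonormal wavelet can be represented by a piecewise rational table of size $n$, with arbitrary knots and degrees, is shown to be exactly of order $n^{-\sigma_q}$, $0<q\le\infty$. The exponent is determined by the filter. For every such wavelet and every $q$, this order is strictly better than that of fixed-degree interpolation on the uniform binary grid, and it is attained with a bounded number of memory reads per value. For the four-tap Daubechies wavelet the exponent of the maximum error rises from 0.550 to 1.263. In contrast, adding a bounded number of digit-addressed polynomial tables of bounded degree cannot improve on the mean square order of the uniform grid. Table sizes that preserve the convergence rate of a wavelet identification algorithm for Hammerstein systems are derived. Their exponents cannot be lowered for bounded, nondegenerate tables when the coarsest scale is fixed and the wavelet has the smoothness assumed of the nonlinearity.**

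## I. INTRODUCTION AND PRELIMINARIES

Continuous compactly supported orthonormal wavelets are defined by a recursion [1], and algorithms that need their values at random points usually read them from a table. Śliwiński and Hasiewicz [2] did so to recover the nonlinearity of a Hammerstein system. They showed that piecewise-constant interpolation on a binary grid retains the rate of the exact estimate if the grid is refined fast enough, and they discussed the savings offered by higher-order interpolation. Thompson *et al.* [3] later studied such interpolators in detail. Each doubling of their tables yields as many correct bits as the Hölder exponent of the wavelet, about half a bit for the four-tap filter. In this note we determine the best order that any choice of knots and of polynomial or rational pieces can achieve, and we transfer the answer to the algorithm of [2].

The accuracy of *uniform* grids is known to be governed by products of two matrices [4], [5], [6]. Adaptive dyadic partitions go back to [7], and the Besov space theory of free-knot and rational approximation [8], [9] suggests the form of the optimal exponent. Our contributions are the exact order, free of logarithmic factors and valid for all degrees, its strict superiority for every wavelet in the class, the lower bounds in measure and for sums of tables, and the resulting thresholds for identification. We use arguments on matrix products from [10], [11], [12], reproved below in the form needed. The theorems of [11], [12] have recently been applied in [13] to a different question, the mean size of Daubechies wavelet packets.

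**Wavelets.** Throughout, $\varphi$ is a real, continuous, compactly supported function with orthonormal integer translates and $\int\varphi=1$, and

$$\varphi(x)=\sum_{k=0}^{L}h_k\varphi(2x-k),\qquad \psi(x)=\sum_{k=0}^{L}(-1)^kh_{L-k}\varphi(2x-k),\tag{1}$$

where $h_0h_L\neq0$. Both functions vanish outside $[0,L]$. The number $L$ is odd, and $h(z)=\sum h_kz^k$ satisfies $h(1)=2$ and

$$h(z)h(1/z)+h(-z)h(-1/z)=4.\tag{2}$$

We write $h(z)=(1+z)^pa(z)$ with $a(-1)\ne0$, so that $p\geq1$ is the number of vanishing moments of $\psi$. Continuity excludes the Haar filter, and $a(z)=\sum a_kz^k$ has degree $d=L-p\ge1$. Put

$$T_b=[a_{2j-i+b}]_{i,j=0}^{d-1},\qquad b=0,1,$$

and $T_w=T_{b_j}\cdots T_{b_1}$ for a binary word $w=b_1\dots b_j$ of length $|w|=j$. For $0<t<\infty$ let

$$\nu(t)=-\lim_{j\to\infty}\frac1j\log_2\Big(2^{-j}\sum_{|w|=j}\|T_w\|^t\Big)^{1/t}.\tag{3}$$

For $t=0$ and $t=\infty$ the power mean is replaced by the geometric mean and by the maximum. The numbers $\nu(\infty)$ and $\nu(2)$ are the Hölder and Sobolev exponents of $\varphi$, and $-\nu(0)$ is a Lyapunov exponent; *cf.* [4], [5], [6]. The symbols $c,C$ denote positive constants, and $\asymp$ means equality up to such constants.

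**Hammerstein system.** The measurements $(x_k,y_k)$, $k=1,\dots,N$, obey $y_k=\sum_{i\ge0}\lambda_im(x_{k-i})+z_k$. We assume that:

1) the inputs are i.i.d. with a density $f$;
2) $m$ and $f$ belong to the Hölder space $C^\gamma(\mathbb R)$, $0<\gamma\le p$, that is, their derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded and the last one is Hölder with exponent $\gamma+1-\lceil\gamma\rceil$;
3) $\sum|\lambda_i|<\infty$ and $\lambda_0\ne0$;
4) the noise is centered, independent of the input, and $\sup_k\sum_l|Ez_kz_l|<\infty$.

The function to be recovered is $\mu(x)=E(y_k|x_k=x)=\lambda_0m(x)+\zeta$, where $\zeta$ is a constant.

**The reference algorithm.** Let $\varphi_{rl}(x)=2^{r/2}\varphi(2^rx-l)$, and define $\psi_{rl}$ likewise. Let $\alpha_{rl}$ and $\beta_{rl}$ be the corresponding coefficients of $g=\mu f$. Fix an integer $M\ge0$, and put

$$K=\Big\lfloor\frac{\log_2N}{2\gamma+1}\Big\rfloor,\qquad \rho_N=N^{-\gamma/(2\gamma+1)},$$

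$$g_K(x)=\sum_l\alpha_{Ml}\varphi_{Ml}(x)+\sum_{r=M}^{K-1}\sum_l\beta_{rl}\psi_{rl}(x).\tag{4}$$

The estimate of [14] replaces the coefficients in (4) by sample means and divides the result by the analogous estimate of $f$. Its error is $O_P(\rho_N)$ wherever $f>0$, by the following standard bounds; *cf.* [2], [14].

*Lemma 1:* We have $|g-g_K|\le C2^{-\gamma K}$, $|\alpha_{Ml}|\le C$ and $|\beta_{rl}|\le C2^{-r(\gamma+1/2)}$. For $\chi\in L^2(\mathbb R)$, the mean $N^{-1}\sum_k\chi(x_k)y_k$ has expectation $\int\chi g$ and variance at most $C\|\chi\|_2^2/N$. The same holds with $f$ and $1$ in place of $g$ and $y_k$.

*Proof:* The deterministic bounds follow from Taylor's formula, the vanishing moments, and the reproduction of polynomials. Put $m^\circ=m-Em(x_1)$ and $\chi^\circ=\chi-E\chi(x_1)$, so that $y_k=\mu(x_k)+\sum_{i\ge1}\lambda_im^\circ(x_{k-i})+z_k$. For each $i\ge1$, both $\{\chi^\circ(x_k)m^\circ(x_{k-i})\}_k$ and $\{m^\circ(x_{k-i})\}_k$ are orthogonal sequences. Minkowski's inequality and assumptions 3) and 4) give the variance bound. ∎

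In [2] the rate $\rho_N$ is retained by choosing the interpolation scale

$$H=\lfloor\gamma K/\eta\rfloor,\tag{5}$$

where $\eta\le1$ is a Hölder exponent of $\varphi$. The coarsest scale alone then needs a table with about $2^H\asymp\rho_N^{-1/\eta}$ entries. Our question is how large $\eta$ can be made in this expression.

## II. THE OPTIMAL TABLES

**Construction.** A *table* is a function that is rational on each cell of a finite partition of its domain into intervals. Its *size* is $\sum_i(1+D_i)$, where $D_i$ is the larger of the degrees of the numerator and the denominator on the $i$th cell. This covers splines with free knots and varying degrees, as well as single polynomials and rational functions. A table is *fitted* if its cells are dyadic intervals and each carries the least squares polynomial of degree less than $p$.

Let $V$ be the space of restrictions to $[0,1]$ of linear combinations of the integer translates of $\varphi$. It contains the space $\Pi$ of polynomials of degree less than $p$. Let $E_n(F)_q$ be the infimum of $\|F-R\|_{L^q[0,1]}$ over tables $R$ of size at most $n$. For $0<q\le\infty$, define $\tau_q\in(0,q)$ and $\sigma_q$ by

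$$\sigma_q=\nu(\tau_q)=\frac1{\tau_q}-\frac1q.\tag{6}$$

The Appendix shows that this equation has exactly one solution.

*Proposition 2:* Let $F\in V\setminus\Pi$ and $0<q\le\infty$. The constants below may depend on $\varphi$, $F$, $q$ and $D$.

(a) The optimal error satisfies
$$E_n(F)_q\asymp n^{-\sigma_q}.$$
This order is attained by fitted tables in which the cell of any argument is found by $O(1)$ reads from an index with $O(n)$ entries.

(b) On the uniform grid of step $2^{-H}$, with degrees bounded by a fixed $D\ge p-1$, the smallest $L^q$ error is $\asymp2^{-H\nu(q)}$. The fitted table attains this order.

(c) The function $\nu$ is strictly decreasing on $[0,\infty]$. In particular,
$$\nu(q)<\sigma_q<\nu(0).$$

(d) If $\eta<\nu(0)$, the fitted table in (b) has error $O(2^{-\eta H})$ at almost every point. If $\eta>\nu(0)$, the measure of $\{x:|F(x)-R(x)|\le n^{-\eta}\}$ tends to zero as $n\to\infty$, uniformly over all tables $R$ of size at most $n$.

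*Proof:* See Appendix. ∎

Part (b) and the first claim of (d) are essentially known [4], [5], [6] and are included for comparison. The uniform grid thus has the best exponent at a typical point, but it never has the best exponent in $L^q$. The proof traces this to the fact that Haar's is the only symmetric real orthonormal scaling function with compact support.

*Remark 1:* Each of $\varphi$ and $\psi$ consists of finitely many rescaled members of $V$. The leftmost one is a nonzero multiple of $\varphi|_{[0,1]}$, which is not in $\Pi$ by Lemma 5(iii) below. Hence (a) and (b) hold also for $\varphi$ and $\psi$ on $[0,L]$.

**Sums of tables.** In hardware, a table of a smooth function is often replaced by a sum of much smaller ones, each addressed by some of the binary digits of the argument [15]. We allow polynomial entries as well. Let $S_1,\dots,S_k$ be finite sets of digit positions, and consider

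$$R(x)=\sum_{i=1}^k\sum_{l=0}^{D}t_{il}(x)\,x^l,\qquad 0\le x<1,\tag{7}$$

where $t_{il}(x)$ depends only on the digits of $x$ in $S_i$. The $i$th table has $n_i=2^{|S_i|}$ rows.

*Proposition 3:* There is $\kappa>0$, depending only on $\varphi$, with the following property. For each $F\in V\setminus\Pi$ and each $D$ there is $c>0$ such that all functions (7) satisfy

$$\|F-R\|_2\ge c\Big(\sum_{i=1}^kn_i^\kappa\Big)^{-\nu(2)/\kappa}.$$

For the four-tap Daubechies filter one can take $\kappa=1$.

*Proof:* See Appendix. ∎

A bounded number of such tables with $n$ rows in total therefore has error at least $cn^{-\nu(2)}$, the order of a single fitted uniform table. For the four-tap filter this holds for any number of tables.

**Convergence rate.** As in [2], the computational algorithm has two phases. Let $\bar\varphi$ and $\bar\psi$ be tables on $[0,L]$, extended by zero.

1) Compute $N^{-1}\sum_k\bar\varphi_{Kl}(x_k)y_k$ and apply the fast wavelet transform, obtaining $\bar\alpha_{Ml}$ and $\bar\beta_{rl}$.
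2) Evaluate (4) with these coefficients and with $\bar\varphi,\bar\psi$, obtaining $\bar g(x)$.

The same steps with $1$ in place of $y_k$ give $\bar f$, and $\bar\mu=\bar g/\bar f$. We say that the rate holds *uniformly* if $\bar\mu(\xi_N)-\mu(\xi_N)=O_P(\rho_N)$ for every deterministic sequence with $\inf_Nf(\xi_N)>0$.

*Proposition 4:* Under assumptions 1)–4) on the system, with $M$ fixed:

(a) There are fitted tables of size $O(\rho_N^{-1/\sigma_\infty})$ for which the rate holds uniformly.

(b) Take fitted tables on the uniform grid $2^{-H}$, with $H$ given by (5) for any $\eta\in(0,\nu(0))$. Then $\bar\mu(x)-\mu(x)=O_P(\rho_N)$ at almost every $x$ with $f(x)>0$.

(c) Suppose that $\varphi\in C^\gamma$. For any admissible dynamics and noise there are admissible $m$ and $f$, with $f$ constant and positive on $J=[0,2^{-M}]$, for which the following holds. Let the first phase use the exact $\varphi$ or the tables of (a) or (b). Let the second phase use any tables that are bounded uniformly in $N$ and satisfy $\sum_l\bar\varphi(x-l)\ge1/2$. Let $n_N$ be the number of cells of this $\bar\varphi$ times one plus its largest degree.

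- If the rate holds uniformly, then $n_N\ge c\rho_N^{-1/\sigma_\infty}$.
- If $n_N=O(\rho_N^{-1/\eta})$ for some $\eta>\nu(0)$, then $\bar\mu(x)-\mu(x)=O_P(\rho_N)$ fails at almost every $x\in J$.

*Proof:* See Appendix. ∎

The condition on the sum in (c) is a nondegeneracy requirement, since $\sum_l\varphi(x-l)=1$. It is met by all uniformly accurate tables.

**Computational complexity.** By Proposition 2(a), one table value costs $O(1)$ operations even though the cells are unequal. With the tables precomputed, the first phase takes $O(N)$ operations and the second takes $O(\log N)$ per point, as in [2].

## III. NUMERICAL EXAMPLES

The following examples illustrate the size of the gain.

- For the Daubechies filter with $p=2$, the matrices are the numbers $(1\pm\sqrt3)/4$, and (6) becomes
$$\Big(\frac{\sqrt3+1}4\Big)^{\tau_q}+\Big(\frac{\sqrt3-1}4\Big)^{\tau_q}=2^{\tau_q/q}.$$
The exponents, rounded to three decimals, are:

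| Error criterion | $L^\infty$ | $L^2$ | $L^1$ | typical point |
|---|---|---|---|---|
| Uniform grid | 0.550 | 1 | 1.208 | 3/2 |
| Best table | 1.263 | 1.333 | 1.370 | 3/2 |

- No step function with $n$ cells approximates a nonconstant continuous function with maximum error $o(1/n)$. Linear pieces therefore beat all piecewise-constant tables already for $p=2$, whereas the estimate in [2, Sec. IV] shows an advantage of higher orders only for $p\ge7$.

- The experiment in [2] uses $p=3$ and $\gamma=1$, so Proposition 4(c) applies. Here $\nu(2)\approx1.415$, hence $\tau_\infty<2$ and $\sigma_\infty>\nu(2)$. The inequality $\|T\|\ge|\det T|^{1/d}$ gives $\nu(0)\le-\frac14\log_2(a_0a_1^2a_2)<2.298$, because $a_0a_2=3/128$ and $a_1=(1-\sqrt{10})/8$. The table size needed for the uniform rate is thus of order $N^\theta$ with $0.145<\theta<0.236$, against $N^{1/3}$ under (5).

- The gain is unbounded even among four-tap filters with $p=1$, whose fitted tables are piecewise constant. Let $a_0=s>0$ be small, let $a_2\approx-s$ solve $a_0+a_2=a_0^2+a_2^2$, and let $a_1=1-a_0-a_2<1$. Then (2) holds. Uniformly in $i\ge1$,
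$$T_0^i=a_1^i[\operatorname{diag}(0,1)+O(s)],\qquad T_1^i=a_1^i[\operatorname{diag}(1,0)+O(s)].$$
Pairing consecutive runs shows that a word with $r$ changes of digit has $\|T_w\|\le2a_1^{|w|}(Cs)^{r/2}$. The products decay geometrically, so $\varphi$ is continuous [4]. Its translates are orthonormal, since $-1$ is the only zero of $h$ on the unit circle [1, Sec. 6.3]. Summing over words gives $2^{1-t\nu(t)}\le1+(Cs)^{t/2}$ for each $t>0$. Hence $\tau_2\to0$ and $\sigma_2\to\infty$ as $s\to0$, while the word $0\dots0$ shows that $\nu(2)\le1/2+o(1)$.

## IV. FINAL REMARKS

The lower bounds in Proposition 2(a),(d) use only one property of a table: $[0,1]$ splits into $O(n)$ intervals on which its derivative of order $p+2$ is continuous and does not change sign. They therefore apply also to sums of $n$ real exponentials. Further, for $1\le q<\infty$, an $L^q$ error $O(n^{-\sigma})$ for free-knot splines of fixed degree implies the same error for rational functions of degree $n$ [9, Ch. 8]. For these $q$, the best rational approximation of $\varphi$ or $\psi$ on $[0,L]$ consequently has the exact order $n^{-\sigma_q}$ as well.

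The bounds count stored pieces and their degrees, not word lengths. They do not limit the memory of methods that reuse the refinement equation during evaluation, such as matrix products [4] or deep networks [16], which can be far more compact. Proposition 4(c) concerns the algorithm (4) with fixed $M$ and $\varphi\in C^\gamma$, and is not a bound for all estimates of $\mu$. We do not know whether $\kappa=1$ is admissible in Proposition 3 for all Daubechies filters.

## APPENDIX – PROOFS OF THE PROPOSITIONS

**The local space.** For $w=b_1\dots b_j$, let $s_w(x)=\sum_ib_i2^{-i}+2^{-j}x$ and $I_w=s_w([0,1])$. For a finitely supported sequence $u$, put $F_u=\sum_lu_l\varphi(\cdot-l)$. On $[0,1]$ this function depends only on $(u_0,u_{-1},\dots,u_{1-L})$. Let $v\in\mathbb R^d$ list the $p$th backward differences of $u$ at $0,-1,\dots,1-d$.

By (1), $F_u(x)=F_{u'}(2x)$, where the generating functions satisfy $u'(z)=h(z)u(z^2)$. Hence $(1-z)^pu'(z)=a(z)(1-z^2)^pu(z^2)$. The substitution $x\mapsto(x+b)/2$ therefore acts on $(u_0,\dots,u_{1-L})$ by the matrix $[h_{2j-i+b}]_{i,j=0}^{L-1}$, and on $v$ by $T_b$.

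Invertibility and irreducibility of the matrices $T_b$ are known, *cf.* [6], and part (iii) below rests on local linear independence, *cf.* [17]. We include the short proofs.

*Lemma 5:*

(i) $T_0$, $T_1$ and $T_0-T_1$ are invertible, and $T_0T_1^{-1}$ has an eigenvalue off the unit circle.

(ii) $T_0$ and $T_1$ have no common invariant subspace other than $0$ and $\mathbb R^d$.

(iii) The vector $v=v(F)$ is determined by $F\in V$. The map $F\mapsto v(F)$ is linear and onto, has kernel $\Pi$, and satisfies $v(F\circ s_w)=T_wv(F)$.

(iv) No $F\in V\setminus\Pi$ is of class $C^p$ on an open subinterval of $[0,1]$.

*Proof:* (i) Identify $\mathbb R^d$ with the polynomials $y(z)$ of degree less than $d$. The transposes $U_b=T_b^\top$ are characterized by

$$a(z)y(z)=(U_0y)(z^2)+z\,(U_1y)(z^2).\tag{8}$$

By (2) and $h_0\ne0$, the polynomials $h(z)$ and $h(-z)$ are coprime, and so are $a(z)$ and $a(-z)$. If $U_by=0$, then $a(z)y(z)=\pm a(-z)y(-z)$. Thus $a(-z)$ divides $y$, and $y=0$.

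Let $X$ be multiplication by $z$ modulo $a(-z)$, so that $zy-Xy$ is a constant multiple of $a(-z)$. Multiply this difference by $a(z)$ and take odd parts. Since $a(z)a(-z)$ is even, (8) gives

$$U_0=U_1X.$$

The eigenvalues of $X=(T_0T_1^{-1})^\top$ are the zeros of $a(-z)$. They do not include $1$, so $U_0-U_1$ is invertible. If all of them had modulus one, the real polynomial $h$ would satisfy $h(z)=z^Lh(1/z)$. Then (2) would read $[h(z)+h(-z)][h(z)-h(-z)]=4z^L$. Both factors would be monomials, so $h=1+z^L$, and $\varphi$ would be a multiple of the indicator of $[0,L]$. This contradicts continuity.

(ii) It suffices to treat the transposes. A nontrivial common invariant subspace is invariant under $X$. It therefore consists of the multiples of a divisor $\omega(z)$ of $a(-z)$, with $1\le\deg\omega<d$. Taking $y=\omega$ in (8) shows that $\omega(z^2)$ divides $a(z)\omega(z)$.

The two square roots of a zero of $\omega$ cannot both be zeros of $a$, so one of them is a zero of $\omega$. Consequently squaring permutes the finite zero set of $\omega$. This set contains neither $0$ nor $1$, and $h(-z)$ vanishes on it. By Cohen's criterion [1, Sec. 6.3], orthonormality forbids $h(-z)$ to vanish on a cycle of the squaring map on the unit circle other than $\{1\}$. This is a contradiction.

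(iii) The two $L\times L$ matrices above are invertible, by the argument of (i) with $h$ in place of $a$. Suppose that $F_u=0$ on $[0,1]$. Choose $w$ so that the $L$ functions $\varphi(2^{|w|}x-l)$ active on $I_w$ are supported in $[0,1]$. Their coefficients in $F_u$ vanish by orthonormality, and invertibility gives $u_0=\dots=u_{1-L}=0$. Hence $F$ determines these $L$ numbers. Their $p$th differences are arbitrary, and vanish exactly when the numbers are values of a polynomial of degree less than $p$. By the Strang–Fix conditions, such sequences generate $\Pi$.

(iv) By (i) and (iii), $F$ is not a polynomial of degree less than $p$ on any $I_w$. If $F$ were $C^p$ on an open interval, we would therefore have $F^{(p)}(x_0)\ne0$ at one of its points. Let $I_w$ shrink to $x_0$. After subtracting Taylor polynomials, the functions $2^{p|w|}F\circ s_w\in V$ converge uniformly to $F^{(p)}(x_0)x^p/p!$. Thus $x^p\in V$. Its vector $v\ne0$ satisfies $T_0v=T_1v=2^{-p}v$, contrary to (i). ∎

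Since $V$ is finite-dimensional, (iii) shows that the least squares polynomial $P_w\in\Pi$ of $F$ on $I_w$ satisfies

$$\sup_{I_w}|F-P_w|\le C|T_wv(F)|.\tag{9}$$

Likewise, $|T_wv(F)|$ is at most $C$ times the oscillation of $F$ on $I_w$. Hence $\max_{|w|=j}\|T_w\|\to0$, and $\nu(\infty)>0$. Invertibility gives $\nu(0)<\infty$.

By Hölder's inequality, $\nu$ is nonincreasing and $t\nu(t)$ is concave. So $t\nu(t)$ increases continuously and strictly from $0$ to $\infty$, and (6) has a unique solution. By submultiplicativity, $\nu(t)$ is at least the value of the right side of (3) for any fixed $j$. Letting first $t\to0$ and then $j\to\infty$ shows that $\nu(t)\to\nu(0)$ as $t\to0$.

**An additive weight.** The next lemma follows the ideas of [10], [11].

*Lemma 6:* For $0<t<\infty$, uniformly in $j$ and $v$,

$$\sum_{|w|=j}|T_wv|^t\asymp2^{j(1-t\nu(t))}|v|^t,\qquad\max_{|w|=j}|T_wv|\asymp2^{-j\nu(\infty)}|v|.\tag{10}$$

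There is a continuous function $G_t(v)\asymp|v|^t$, homogeneous of degree $t$, such that

$$G_t(T_0v)+G_t(T_1v)=2^{1-t\nu(t)}G_t(v).\tag{11}$$

The function $G_2$ is a quadratic form.

*Proof:* Denote the sum in (10) by $\Gamma_j(v)$, and put $\Gamma_j=\sum_{|w|=j}\|T_w\|^t$. For $v\ne0$, the vectors $T_uv$ with $|u|<d$ span $\mathbb R^d$, by Lemma 5(ii). Compactness gives $\sum_{|u|<d}|YT_uv|^t\ge c\|Y\|^t|v|^t$ for all matrices $Y$. Summing over $Y=T_w$, $|w|=j$, we obtain

$$c\,\Gamma_j|v|^t\le\sum_{i<d}\Gamma_{i+j}(v)\le C\,\Gamma_j(v).$$

So $\Gamma_j(v)\asymp\Gamma_j|v|^t$. The identity $\Gamma_{i+j}(v)=\sum_{|u|=i}\Gamma_j(T_uv)$ now yields $c\Gamma_i\Gamma_j\le\Gamma_{i+j}\le\Gamma_i\Gamma_j$. Fekete's lemma, applied to both inequalities, proves the first part of (10). The second is proved in the same way with maxima in place of sums.

Let $G_t(v)$ be a fixed Banach limit of the bounded sequence $2^{-j(1-t\nu(t))}\Gamma_j(v)$. Shift invariance gives (11). The function $G_t$ is subadditive for $t\le1$ and convex for $t\ge1$, and is at most $C|v|^t$, so it is continuous. For $t=2$ it is quadratic by linearity. ∎

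**Separation from smooth functions.** Call a function *tame* on an open interval if it is of class $C^{p+2}$ there and its derivative of order $p+2$ does not change sign. Tameness is preserved by affine substitutions, scalar multiplication, and addition of members of $\Pi$.

*Lemma 7:* For every $\alpha\in(0,1)$ there is $\delta>0$ such that, for all $F\in V\setminus\Pi$ and all $R$ tame on $(0,1)$, the set $\{x\in(0,1):|F(x)-R(x)|\le\delta|v(F)|\}$ has measure at most $\alpha$.

*Proof:* Fix a complement of $\Pi$ in $V$, and let $\mathcal S$ be the compact set of its members with $|v(F)|=1$. If the claim fails, there are $F_i\to F$ in $\mathcal S$, functions $R_i$ with $R_i^{(p+2)}\ge0$, and compact sets $\Omega_i\subset(0,1)$ of measure at least $\alpha$, such that $|F_i-R_i|\le1/i$ on $\Omega_i$.

Along a subsequence, $\Omega_i$ converges in the Hausdorff metric to a compact set $\Omega$. Every neighborhood of $\Omega$ eventually contains $\Omega_i$, so $\Omega$ has measure at least $\alpha$. The divided differences of $R_i$ of order $p+2$ are nonnegative. Passing to the limit, so are those of $F$ at distinct nodes in $\Omega$.

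Let $I_w$ shrink to a density point of $\Omega$. Reduce $F\circ s_w$ modulo $\Pi$ and divide it by $|T_wv(F)|>0$. A subsequence converges uniformly to some $F_*\in\mathcal S$, while the measure of $[0,1]\cap s_w^{-1}(\Omega)$ tends to one. Hence *all* divided differences of $F_*$ of order $p+2$ are nonnegative. The distribution $F_*^{(p+2)}$ is then nonnegative, so $F_*^{(p)}$ is a convex function and $F_*\in C^p(0,1)$. This contradicts Lemma 5(iv). ∎

The derivative of order $p+2$ of a rational function of degree $D$ has a numerator of degree at most $(p+3)D$. Call the cell boundaries, the poles, and the isolated zeros of these numerators the *cut points* of a table. A table $R$ of size $n$ has at most $(p+4)n$ cut points and is tame between them. If the interior of $I_w$ contains none, Lemma 7 with $\alpha=1/2$ gives

$$\|F-R\|_{L^q(I_w)}\ge c\,2^{-|w|/q}|T_wv(F)|.\tag{12}$$

**Error bounds in Proposition 2(a).** Put $v=v(F)$, $\tau=\tau_q$ and $\tilde T_w=2^{-|w|/q}T_w$. For $0<\varepsilon<|v|$, let $W(v,\varepsilon)$ consist of the words with $|\tilde T_wv|\le\varepsilon$ that have no proper prefix with this property. By (10), their lengths are at most $\log_2(|v|/\varepsilon)/\nu(\infty)+C$, and the intervals $I_w$ partition $[0,1]$. Invertibility gives $c\varepsilon\le|\tilde T_wv|\le\varepsilon$ for these words.

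By (6) and (11), $G_\tau(\tilde T_0v')+G_\tau(\tilde T_1v')=G_\tau(v')$ for every $v'$. Thus $\sum_{w\in W(v,\varepsilon)}G_\tau(\tilde T_wv)=G_\tau(v)$, and, uniformly in $v$ and $\varepsilon$,

$$\#W(v,\varepsilon)\asymp(|v|/\varepsilon)^\tau.\tag{13}$$

By (9), the fitted table on this partition has size $O(\varepsilon^{-\tau})$ and error $O(\varepsilon^{1-\tau/q})$. This proves $E_n(F)_q\le Cn^{-\sigma_q}$.

Conversely, let $R$ have size at most $n$. Choose $\varepsilon=cn^{-1/\tau}$, with $c$ so small that $\#W(v,\varepsilon)\ge(p+5)n$. At least $n$ cells have no interior cut point. By (12), $\|F-R\|_q\ge c'n^{1/q}\varepsilon\asymp n^{-\sigma_q}$.

**Addressing in Proposition 2(a).** Fix $\delta\in(0,1)$ with $\delta(d+1/\nu(\infty))\le\tau$, and let $\varepsilon$ be small. The coarse partition $W(v,\varepsilon^{1-\delta})$ has $O(\varepsilon^{-\tau(1-\delta)})$ cells and depth $O(\log(1/\varepsilon))$. Search it with a tree that reads $\lfloor\tau\delta\log_2(1/\varepsilon)\rfloor$ digits at each node. The tree has $O(1)$ levels, and no level has more internal nodes than there are coarse cells. It thus holds $O(\varepsilon^{-\tau})$ pointers.

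In a coarse cell $w$, round $\tilde T_wv/\varepsilon$ to an integer vector $v'$, so that $|v'|\asymp\varepsilon^{-\delta}$. Subdivide the cell according to $W(v',1)$. All the products $\tilde T_u$ are uniformly bounded, so $|\tilde T_u\tilde T_wv|\le C\varepsilon$ for $u\in W(v',1)$. By (13), there are $O(\varepsilon^{-\tau})$ cells in total. The size and error bounds are therefore unchanged.

The subdivision depends only on $v'$, which takes $O(\varepsilon^{-d\delta})$ values. For each value, a direct index with $O(\varepsilon^{-\delta/\nu(\infty)})$ entries gives the number of the subcell from the next digits of the argument. These shared indices have $O(\varepsilon^{-\tau})$ entries in all. Each coarse cell stores its depth, a pointer to its index, and the address of its first polynomial.

**Proof of Proposition 2(b).** The upper bound follows from (9) and (10). For the lower bound, fix $i$ with $2^i>(p+4)D$. Each cell $I_w$, $|w|=H$, contains a dyadic subinterval of depth $H+i$ with no interior cut point. By (12) and invertibility, the error on $I_w$ is at least $c2^{-H/q}|T_wv|$. Now apply (10).

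**Proof of Proposition 2(c).** We use a rigidity argument in the spirit of [12]. Suppose that $\nu(s)=\nu(t)$ for some $0<s<t<\infty$, and put $A_b=2^{\nu(t)}T_b$. Let $v_*$ maximize $G_s$ on the compact set $\{G_t=1\}$, with maximum $Q>0$. Then $G_s\le QG_t^{s/t}$. By (11) and Jensen's inequality,

$$Q=2^{-j}\sum_{|w|=j}G_s(A_wv_*)\le Q\,2^{-j}\sum_{|w|=j}G_t(A_wv_*)^{s/t}\le Q.$$

Equality forces $G_t(A_wv_*)=1$ for all $w$. The orbit of $v_*$ is thus bounded and bounded away from zero, and it spans $\mathbb R^d$ by Lemma 5(ii). Hence $\|A_w\|\asymp1$, and $\nu$ is constant.

We may therefore repeat the argument with $s=1$ and $t=2$. It shows that

$$\mathcal X=\{v:\ G_2(A_wv)=1\text{ for all words }w,\text{ including the empty one}\}$$

is nonempty. This is a bounded real algebraic set with $A_b\mathcal X\subset\mathcal X$, so it spans $\mathbb R^d$. The algebraic sets $A_b^i\mathcal X$, $i\ge0$, decrease, and they stabilize by Hilbert's basis theorem. Since $A_b$ is invertible, $A_b\mathcal X=\mathcal X$.

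All positive and negative powers of $A_0A_1^{-1}=T_0T_1^{-1}$ now preserve a bounded spanning set. They are therefore bounded, which contradicts Lemma 5(i). So $\nu$ is strictly decreasing on $(0,\infty)$ and, by monotonicity, on $[0,\infty]$. The stated inequalities follow from $0<\tau_q<q$.

**Proof of Proposition 2(d).** For i.i.d. invertible matrices drawn from a finite family with no nontrivial common invariant subspace, every fixed nonzero vector grows almost surely at the top Lyapunov exponent [18]. Thus, for almost every $x$, the word $w$ formed by its first $j$ digits satisfies

$$-j^{-1}\log_2|T_wv|\to\nu(0).\tag{14}$$

With (9), this gives the first claim.

For the second, fix $\alpha$, take $\delta$ from Lemma 7, and let $j=\lceil\log_2(n\log n)\rceil$. The cells of depth $j$ with an interior cut point have total length $O(1/\log n)$. By (14) and $\eta>\nu(0)$, those with $\delta|T_wv|<n^{-\eta}$ have total length $o(1)$. In each remaining cell, $|F-R|\le n^{-\eta}$ holds on at most a fraction $\alpha$ of the length. Since $\alpha$ is arbitrary, Proposition 2 is proved. ∎

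**Proof of Proposition 3.** Use the Euclidean norm $|v|^2=G_2(v)$. Put $A_b=2^{\nu(2)}T_b$, $B_0=(A_0+A_1)/2$ and $B_1=(A_0-A_1)/2$. By (11) and the parallelogram law,

$$|B_0v|^2+|B_1v|^2=|v|^2.$$

By Lemma 5(i), $B_1$ is invertible, so $\|B_0\|^2\le\theta$ for some $\theta\in(0,1)$. Choose $\kappa>0$ with $2^{-\kappa}>\theta$. For the four-tap Daubechies filter $B_0=1/2$, and $\kappa=1$ is admissible.

Let $v=v(F)$. On $\{0,1\}^j$, the function $w\mapsto A_wv$ has the Walsh expansion $\sum_u(-1)^{u\cdot w}B_uv$. The weights $\pi(u)=|B_uv|^2/|v|^2$ form a probability distribution, of the type introduced in [19]. Under $\pi$, each digit of $u$ is zero with conditional probability at most $\theta$, given the preceding digits. Hence the probability of at most $D$ ones among $r\ge D$ prescribed positions is at most $\binom rD\theta^{r-D}\le C2^{-\kappa r}$. The last bound holds for $r<D$ too, after enlarging $C$.

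Let $\mathcal U_i$ be the set of words with at most $D$ ones outside $S_i$. Then $\pi(\mathcal U_i)\le C2^{-\kappa j}n_i^\kappa$. We can thus choose $j$ with $2^j\asymp(\sum_in_i^\kappa)^{1/\kappa}$ such that $\mathcal U=\bigcup_i\mathcal U_i$ has probability at most $1/2$.

Extend $F\mapsto v(F)$ to a bounded linear map $\Lambda:L^2[0,1]\to\mathbb R^d$. For fixed $x$, the point $s_w(x)$ is affine in the digits of $w$. The $i$th summand of $R(s_w(x))$, regarded as a function of $w$, therefore has its Walsh spectrum in $\mathcal U_i$. So $w\mapsto\Lambda(R\circ s_w)$ has its spectrum in $\mathcal U$. Parseval's identity gives

$$\begin{aligned}\|F-R\|_2^2&\ge c\,2^{-j}\sum_{|w|=j}|T_wv-\Lambda(R\circ s_w)|^2\\&\ge c\,2^{-2j\nu(2)}\sum_{u\notin\mathcal U}|B_uv|^2\ \ge\ \frac c2\,2^{-2j\nu(2)}|v|^2,\end{aligned}$$

which is the assertion. ∎

**First phase errors.** We turn to Proposition 4. Let the first phase use a fitted table or the exact $\varphi$, and put $\Delta=\|\varphi-\bar\varphi\|_1$. Fitted tables are uniformly bounded. For all the first phase tables considered, $\Delta$ decreases geometrically in $K$ by Proposition 2(a),(b), so $K\Delta=O(1)$.

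For $r<K$, write $\psi_{rl}=\sum_i\vartheta_i\varphi_{Ki}$. There are $O(2^{K-r})$ nonzero coefficients, each of size $O(2^{(r-K)/2})$. The fast transform returns $\bar\beta_{rl}=N^{-1}\sum_k\chi(x_k)y_k$, where $\chi=\sum_i\vartheta_i\bar\varphi_{Ki}$ and $\|\chi\|_2\le C$. Since $\bar\varphi-\varphi$ is orthogonal to polynomials of degree less than $p$, Taylor's formula gives $|\int(\bar\varphi_{Ki}-\varphi_{Ki})g|\le C\Delta2^{-K(\gamma+1/2)}$. By Lemma 1,

$$2^{r/2}\big(E|\bar\beta_{rl}-\beta_{rl}|^2\big)^{1/2}\le C\big(\Delta2^{-\gamma K}+\sqrt{2^r/N}\big).$$

The same bound holds for $\bar\alpha_{Ml}$ and for the coefficients of the denominator.

Let $g^*$ and $f^*$ be the outputs of the second phase when it is given the true coefficients. Only $O(1)$ terms per scale are active at a point. Summing over the scales, we get for any uniformly bounded second phase tables

$$\sup_xE\big(|\bar g(x)-g^*(x)|^2+|\bar f(x)-f^*(x)|^2\big)\le C\rho_N^2.\tag{15}$$

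**Proof of Proposition 4(a),(b).** Put $e(x)=\sum_l(|\varphi-\bar\varphi|+|\psi-\bar\psi|)(x-l)$, a function of period one. By Lemma 1, for $K>M$,

$$|g^*(x)-g(x)|+|f^*(x)-f(x)|\le C\rho_N+C\sum_{r=M}^{K-1}2^{-\gamma r}e(2^rx).\tag{16}$$

Proposition 2(a) provides fitted tables of size $O(\rho_N^{-1/\sigma_\infty})$ with $e\le\rho_N$ everywhere. Then (15) and (16) prove (a).

For (b), choose $t>0$ with $\nu(t)>\eta$. Proposition 2(b) gives $\int_0^1e^t\le C2^{-Ht\nu(t)}$. By Markov's inequality, the set of $x\in[0,1]$ with $e(2^rx)>2^{-\eta H}$ for some $M\le r<K$ has measure at most $CK2^{-Ht(\nu(t)-\eta)}$. This is summable over $K$. By the Borel–Cantelli lemma and periodicity, the right side of (16) is $O(\rho_N)$ at almost every $x$. Together with (15), this proves (b).

**Proof of Proposition 4(c).** Take $m(x)=\varphi(2^Mx)/\lambda_0$, and a smooth, even, compactly supported density equal to $f_0>0$ on $[-L-1,L+1]$. Both are admissible, and $\mu(x)=\varphi(2^Mx)+\zeta$. By orthogonality, all true wavelet coefficients of $g$ and $f$ that are active on $J$ vanish.

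For the second phase table, put $\Sigma=\sum_l\bar\varphi(\cdot-l)$ and $R_N=\bar\varphi/\Sigma$. For $x\in J$ we have $f^*(x)=f_0\Sigma(2^Mx)\ge f_0/2$ and $g^*(x)=f_0(\bar\varphi+\zeta\Sigma)(2^Mx)$, and both are bounded. By (15), along any deterministic sequence of points $x\in J$,

$$\bar\mu(x)-\mu(x)=(R_N-\varphi)(2^Mx)+O_P(\rho_N).\tag{17}$$

On $(0,1)$, the function $R_N$ has no more cells than $\bar\varphi$, and its degrees are at most $L+1$ times the largest degree of $\bar\varphi$. It is thus a table of size at most $(L+1)n_N$. By Proposition 2(a), the deterministic term in (17) has modulus at least $cn_N^{-\sigma_\infty}$ at some $\xi_N\in J$. The uniform rate therefore forces $n_N^{-\sigma_\infty}=O(\rho_N)$, which is the first claim.

For the second, choose $\eta'\in(\nu(0),\eta)$ and apply Proposition 2(d) with exponent $\eta'$ and $n=\lceil C\rho_N^{-1/\eta}\rceil$. Outside a set whose measure tends to zero, the deterministic term in (17) has modulus at least $c\rho_N^{\eta'/\eta}$. Along a subsequence, its modulus divided by $\rho_N$ therefore tends to infinity almost everywhere in $J$. By (17), the rate fails at all these points. ∎

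## REFERENCES

[1] I. Daubechies, *Ten Lectures on Wavelets*. Philadelphia: SIAM, 1992.

[2] P. Śliwiński and Z. Hasiewicz, "Computational algorithms for wavelet identification of nonlinearities in Hammerstein systems with random inputs," *IEEE Transactions on Signal Processing*, vol. 56, pp. 846–851, 2008.

[3] N. Thompson, J. Maddock, G. Ostrouchov, J. Logan, D. Pugmire, and S. Klasky, "Towards 1ULP evaluation of Daubechies wavelets," arXiv:2005.05424, 2020.

[4] I. Daubechies and J. C. Lagarias, "Two-scale difference equations II. Local regularity, infinite products of matrices and fractals," *SIAM Journal on Mathematical Analysis*, vol. 23, pp. 1031–1079, 1992.

[5] R.-Q. Jia, "Subdivision schemes in $L_p$ spaces," *Advances in Computational Mathematics*, vol. 3, pp. 309–341, 1995.

[6] V. Yu. Protasov, "Fractal curves and wavelets," *Izvestiya: Mathematics*, vol. 70, pp. 975–1013, 2006.

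[7] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, vol. 73, pp. 331–355, 1967.

[8] R. A. DeVore, "Nonlinear approximation," *Acta Numerica*, vol. 7, pp. 51–150, 1998.

[9] P. P. Petrushev and V. A. Popov, *Rational Approximation of Real Functions*. Cambridge University Press, 1987.

[10] V. Yu. Protasov, "Extremal $L_p$-norms of linear operators and self-similar functions," *Linear Algebra and its Applications*, vol. 428, pp. 2339–2356, 2008.

[11] D.-J. Feng and A. Käenmäki, "Equilibrium states of the pressure function for products of matrices," *Discrete and Continuous Dynamical Systems*, vol. 30, pp. 699–708, 2011.

[12] V. Yu. Protasov and A. S. Voynov, "Matrix semigroups with constant spectral radius," *Linear Algebra and its Applications*, vol. 513, pp. 376–408, 2017.

[13] M. Nielsen, "Mean size and Schauder-basis properties of Daubechies wavelet packets," arXiv:2609.32904, 2026.

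[14] Z. Hasiewicz, M. Pawlak, and P. Śliwiński, "Non-parametric identification of non-linearities in block-oriented complex systems by orthogonal wavelets with compact support," *IEEE Transactions on Circuits and Systems I*, vol. 52, pp. 427–442, 2005.

[15] F. de Dinechin and A. Tisserand, "Multipartite table methods," *IEEE Transactions on Computers*, vol. 54, pp. 319–330, 2005.

[16] I. Daubechies *et al.*, "Neural network approximation of refinable functions," arXiv:2107.13191, 2021.

[17] Y. Meyer, "Ondelettes sur l'intervalle," *Revista Matemática Iberoamericana*, vol. 7, pp. 115–133, 1991.

[18] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel Journal of Mathematics*, vol. 46, pp. 12–32, 1983.

[19] S. Kusuoka, "Dirichlet forms on fractals and products of random matrices," *Publications of the Research Institute for Mathematical Sciences*, vol. 25, pp. 659–680, 1989.
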